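# A modified secant method with global convergence to second-order stationary points

Claude

*Autonomous unpublished manuscript*

## Abstract

We modify a BFGS method based on the Zhang–Xu secant equation. A vanishing quadratic term is added in the Wolfe search and in the secant equation, and the search direction is tilted by a vanishing angle. The method is deterministic, and an iteration costs one line search and $O(n^2)$ operations.

Assume that the level set is bounded, the Hessian is Hölder continuous, the two parameters decrease slowly enough, and no iterate is exactly stationary. Then, without convexity, the iterates approach second-order stationarity and the BFGS matrices approach the true Hessians along a set of iterations of density one. Under a Łojasiewicz inequality this holds for the whole sequence. If the Łojasiewicz exponent is $1/2$, the Armijo constant is below $1/2$, and unit steps are tried first, the iterates converge Q-superlinearly to a local minimizer, which need not be isolated. For fixed parameters and a Lipschitz Hessian we also give a polynomial iteration bound.

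## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a twice continuously differentiable $f$ that need not be convex. Write $g=\nabla f$ and $G=\nabla^2f$, and let $f_k,g_k,G_k$ be the values at $x_k$. A secant method sets $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is computed from $g_k$ and a positive definite matrix $B_k$. Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*} \tag{2}$$

enforces the secant equation $B_{k+1}s_k=y_k^*$. The classical choice is $y_k^*=y_k$.

Dai [6], Mascarenhas [16] and Diao [7] showed that the classical method can fail on nonconvex functions. Li and Fukushima [13] restored convergence by adding a multiple of $s_k$ to $y_k$. Zhang and Xu [23] brought function values into the secant equation through

$$\vartheta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{3}$$

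The paper [1] combines these two ideas. Its main result, Theorem 3.1, states that for Wolfe steps, a bounded level set and a Lipschitz gradient,

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4}$$

Its Theorem 3.2 asserts a superlinear rate if the iterates are assumed to converge to a stationary point at which the Hessian is positive definite and Hölder continuous.

Other quasi-Newton methods have stronger guarantees. Mannel [15] obtains stationarity of all cluster points, Yang [21] obtains global and local superlinear convergence with an arc search, and Jiang, Mokhtari and Patitucci [10] improve the complexity of finding small gradients. These global guarantees are of first order. Strict saddle points are known to be avoided by randomly started or perturbed gradient descent [11, 12] and by methods that use Hessians [17]. Methods that use Hessians can also converge superlinearly to nonisolated minimizers [19]. We know of no global second-order guarantee for a line search BFGS method whose only curvature information comes from its own steps.

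We prove such a guarantee for a modification of the method of [1]. Suppose that the level set is bounded, that no iterate is exactly stationary, and that the parameters decrease as in (18) below.

- Conclusion (4) still holds. If $G$ is Hölder continuous, then $\|g_k\|$, the negative part of $\lambda_{\min}(G_k)$, and $\|B_k-G_k\|$ tend to zero along a set of density one (Theorem 3.1). No nondegeneracy or randomness is used.
- If in addition a Łojasiewicz inequality holds, every cluster point is second-order stationary (Theorem 3.2).
- If its exponent is $1/2$ and the usual unit step rule is used, the iterates converge Q-superlinearly to a local minimizer (Theorem 3.3). Neither convergence of the iterates nor a positive definite Hessian is assumed.

Several ingredients are known. Powell [18] used special iterations to keep steps linearly independent, and independence makes the symmetric rank-one matrices converge to the Hessian [5]. Ordinary BFGS matrices need not converge to it [8]. Greedy and random updates approximate a positive definite matrix from additional matrix–vector products [20]. Choosing the directions in the coordinates of a factor of the current approximation is an idea of Gower and Richtárik [9] and Lin, Ye and Zhang [14]. Modified Wolfe conditions for BFGS appear in [22]. Our main tool, Lemma 3.3, assumes neither definiteness nor invertibility of the target matrix, allows inexact pairs, and needs only an arbitrarily small tilt of the actual steps.

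Section 2 presents the secant equation and the algorithm. Section 3 contains the convergence analysis, and Section 4 gives the iteration bound.

## 2 Modified secant equation

The method of [1] uses $d_k=-B_k^{-1}g_k$ and the secant vector

$$\bar y_k+\gamma\|g_k\|^2s_k+\max\Big\{-\frac{\bar y_k^Ts_k}{\|s_k\|^2},0\Big\}s_k,\qquad \bar y_k=y_k+\rho_k\frac{\vartheta_k}{\|s_k\|^2}s_k. \tag{5}$$

Here $\gamma>0$, and $\rho_k=e^{-\|s_k\|}$ if $\|s_k\|\le1$, while $\rho_k=0$ otherwise.

That method has no second-order guarantee. Take $f(\xi_1,\xi_2)=\xi_1^2-\xi_2^2+\xi_2^4$, $x_0=(1,0)^T$ and $B_0=I$. By induction, all steps and secant vectors lie on the first axis and $B_k$ stays diagonal. Hence $\lambda_{\min}(G_k)=-2$ at every iterate. We make two changes, governed by nonincreasing sequences $\mu_k>0$ and $\eta_k\in(0,1/2]$.

First, we apply the Wolfe conditions, with $0<\sigma_1<\sigma_2<1$, to the function $f(x)+\frac{\mu_k}2\|x-x_k\|^2$:

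$$f_{k+1}+\tfrac12\mu_k\|s_k\|^2\le f_k+\sigma_1g_k^Ts_k,\qquad (g_{k+1}+\mu_ks_k)^Ts_k\ge\sigma_2g_k^Ts_k. \tag{6}$$

We also form (5) for this function, with $\mu_k$ in place of $\gamma\|g_k\|^2$. Adding a quadratic does not change $\vartheta_k$, so the new secant vector is

$$y_k^*=y_k+(2\mu_k+c_k)s_k,\qquad c_k=\frac{\max\{\rho_k\vartheta_k,\,-(y_k+\mu_ks_k)^Ts_k\}}{\|s_k\|^2}. \tag{7}$$

Below, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.1.** Let $g_k^Ts_k<0$ and let (6) hold. If $S$ is symmetric and $\|G(x)-S\|\le\omega$ on $[x_k,x_{k+1}]$, then

$$s_k^Ty_k^*\ge\mu_k\|s_k\|^2,\qquad \|y_k^*-(S+2\mu_kI)s_k\|\le3\omega\|s_k\|. \tag{8}$$

**Proof:** The first inequality follows directly from (7). By (6), $(y_k+\mu_ks_k)^Ts_k>0$, so $|c_k|\le|\vartheta_k|/\|s_k\|^2$. Integration by parts and $\int_0^1(6\tau-3)\,d\tau=0$ give

$$\vartheta_k=\int_0^1(6\tau-3)\,s_k^T\big(G(x_k+\tau s_k)-S\big)s_k\,d\tau .$$

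Thus $|c_k|\le\frac32\omega$. Together with $\|y_k-Ss_k\|\le\omega\|s_k\|$, this proves the second inequality. ∎

Second, we tilt the direction. We keep $B_k=J_kJ_k^T$ in product form [3] and put

$$v_k=-J_k^{-1}g_k,\qquad w_k=v_k+\eta_k\|v_k\|p_k,\qquad d_k=J_k^{-T}w_k, \tag{9}$$

where $p_k$ is a unit vector. For $\eta_k=0$ this would be the usual direction. With $h_k=\|v_k\|^2=g_k^TB_k^{-1}g_k$ we have

$$-g_k^Td_k\ge\tfrac12h_k,\qquad d_k^TB_kd_k\le\tfrac94h_k. \tag{10}$$

Define

$$u_k=\frac{w_k}{\|w_k\|},\quad \Pi_k=I-u_ku_k^T,\quad z_k=\frac{y_k^*}{\sqrt{s_k^Ty_k^*}},\quad J_{k+1}=J_k\Pi_k+z_ku_k^T. \tag{11}$$

Since $J_k^Ts_k$ is parallel to $u_k$, the matrix $J_{k+1}J_{k+1}^T$ is exactly (2). It is positive definite by (8). An auxiliary matrix $P_k$ records the directions that recent steps have not explored, and it determines $p_k$.

**Algorithm 1: Tilted modified BFGS method.**

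**Step 1:** Choose $x_0$, a nonsingular $J_0$, and the parameters $\sigma_1,\sigma_2,\{\mu_k\},\{\eta_k\}$. Set $P_0=I$ and $k=0$.

**Step 2:** If $g_k=0$, stop.

**Step 3:** Let $p_k$ be a longest column of $P_k$, normalized, with its sign chosen so that $v_k^TP_kP_k^Tp_k\ge0$. Compute $d_k$ by (9).

**Step 4:** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (6).

**Step 5:** Compute $y_k^*$ by (7) and $J_{k+1}$ by (11). Set $P_{k+1}=\Pi_kP_k$ if $\|\Pi_kP_k\|_F>1/2$, and $P_{k+1}=I$ otherwise.

**Step 6:** Increase $k$ by one and return to Step 2.

If $f$ is bounded below, Step 4 is an ordinary Wolfe search along a descent direction, so it is well defined. The inverse $J_k^{-1}$ can be maintained by the Sherman–Morrison formula, which keeps the linear algebra at $O(n^2)$ operations per iteration. The matrix $B_k$ is never reset.

## 3 Convergence analysis

In this section we suppose that Algorithm 1 generates an infinite sequence. The first assumption below is in force throughout, and the second is used only where stated.

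**Assumption A.** The set $D=\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption B.** There are $L_2>0$ and $\nu\in(0,1]$ such that $\|G(x)-G(x')\|\le L_2\|x-x'\|^\nu$ on the convex hull of $D$.

Let $L$ bound $\|G\|$ on the compact convex hull of $D$, and put $\Lambda=3L+2\mu_0$. Lemma 2.1 with $S=0$ gives $\|y_k^*\|\le\Lambda\|s_k\|$, so $\|z_k\|\le\Lambda/\sqrt{\mu_k}$. By (6) and (10),

$$\Delta_k:=f_k-f_{k+1}\ge\tfrac12\mu_k\|s_k\|^2+\tfrac12\sigma_1\alpha_kh_k. \tag{12}$$

Hence $f_k$ decreases strictly to a limit $f^*$, and $\sum\Delta_k<\infty$. Put

$$m_k=2\big\lceil3n\eta_k^{-2}\ln(4n)\big\rceil .$$

**Lemma 3.1.** If $m=m_k$ and $0\le i\le k-m$, then $\|\Pi_i\Pi_{i+1}\cdots\Pi_{i+m-1}\|\le1/2$.

**Proof:** Let $j\le k$. The choice of column gives $\|P_j^Tp_j\|^2\ge\|P_j\|_F^2/n$. The choice of sign gives $\|P_j^Tw_j\|^2\ge\eta_j^2h_j\|P_j^Tp_j\|^2$. Since $\|w_j\|^2\le\frac94h_j$,

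$$\|\Pi_jP_j\|_F^2=\|P_j\|_F^2-\|P_j^Tu_j\|^2\le\Big(1-\frac{4\eta_k^2}{9n}\Big)\|P_j\|_F^2 .$$

Also $\|P_j\|_F^2\le n$. So $P$ is reset at least once in any $m/2$ consecutive iterations before $k$, and the $m$ given iterations contain two successive resets. The projections applied after the first of these resets, up to and including the second, have a product of norm at most $1/2$. The other factors have norm at most one. ∎

**Lemma 3.2.** Let $m=m_k$ and $0\le i_0\le i_1\le k$. Suppose that

$$Y_{i+1}=T_i(Y_i\Pi_i+q_iu_i^T),\qquad\|T_i\|\le1,\qquad\|q_i\|\le q\qquad(i_0\le i<i_1).$$

Then $\|Y_{i_1}\|\le2^{-\lfloor(i_1-i_0)/m\rfloor}\|Y_{i_0}\|+2q\sqrt m$.

**Proof:** We have

$$(Y\Pi_i+q_iu_i^T)(Y\Pi_i+q_iu_i^T)^T=Y\Pi_iY^T+q_iq_i^T .$$

So the solution of the recursion started from zero has norm at most $q\sqrt m$ after at most $m$ steps. By linearity, any stretch of at most $m$ steps increases $\|Y\|$ by at most $q\sqrt m$. By Lemma 3.1, a stretch of exactly $m$ steps turns $\|Y\|$ into at most $\frac12\|Y\|+q\sqrt m$. Split $[i_0,i_1)$ into one short stretch followed by full ones, and sum the geometric series. ∎

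Applying Lemma 3.2 to (11), we obtain

$$\|J_i\|\le\Gamma_k:=\|J_0\|+2\Lambda\kappa_k\quad(i\le k),\qquad\text{where }\kappa_k=\sqrt{m_k/\mu_k}. \tag{13}$$

For $\delta\in(0,1/100]$ define

$$\ell_k=\Big\lceil\log_2\frac{1+2\kappa_k\Gamma_k}{\delta}\Big\rceil,\qquad N_k=2\ell_km_k. \tag{14}$$

The next lemma shows that a symmetric matrix which nearly fits the last $N_k$ secant pairs is close to $B_k$. In particular, such a matrix must be positive definite.

**Lemma 3.3.** Let $k\ge N_k$, and let $A$ be any symmetric matrix such that

$$\|y_i^*-As_i\|\le\frac{\delta\mu_k}{m_k}\|s_i\|\qquad(k-N_k\le i<k).$$

Then $\|J_k^{-1}AJ_k^{-T}-I\|\le20\delta$.

**Proof:** Drop the index $k$ from $m,\mu,\kappa,\Gamma,\ell,N$. For $k-N\le i<k$ put $t_i=s_i/\sqrt{s_i^Ty_i^*}$ and $r_i=z_i-At_i$. Then

$$\|t_i\|\le\mu^{-1/2},\qquad\|r_i\|\le\delta\sqrt\mu/m,\qquad t_i^Tz_i=1,\qquad\Pi_iJ_i^Tt_i=0 .$$

Define

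$$X_{k-N}=0,\qquad X_{i+1}=X_i\Pi_i+t_iu_i^T,\qquad R_i=J_i-AX_i .$$

By (11), $R_{i+1}=R_i\Pi_i+r_iu_i^T$. Also $\|R_{k-N}\|\le\Gamma$. Lemma 3.2 and (14) give

$$\|X_i\|\le2\kappa,\qquad\|R_i\|\le2^{-\ell}\Gamma+\frac{2\delta}{\kappa}\le\frac{3\delta}\kappa\qquad(k-\ell m\le i\le k). \tag{15}$$

Now let $M_i=X_i^TJ_i-I$. Expanding $X_{i+1}^TJ_{i+1}$ and using $t_i^Tz_i=1$ and $t_i^TJ_i\Pi_i=0$, we find

$$M_{i+1}=\Pi_i\big(M_i\Pi_i+X_i^Tz_iu_i^T\big).$$

Since $A$ is symmetric, $X_i^Tz_i=X_i^Tr_i+(J_i-R_i)^Tt_i$. The projection $\Pi_i$ annihilates $J_i^Tt_i$, so

$$M_{i+1}=\Pi_i(M_i\Pi_i+q_iu_i^T),\qquad q_i=X_i^Tr_i-R_i^Tt_i .$$

By (15), $\|q_i\|\le5\delta/\sqrt m$ for $k-\ell m\le i<k$. Another application of Lemma 3.2 yields

$$\|M_k\|\le2^{-\ell}(1+2\kappa\Gamma)+10\delta\le11\delta .$$

Thus $W=X_k^TJ_k$ is invertible and $\|W^{-1}\|\le1/0.89$. We have $AX_k=J_k-R_k$, $X_k=J_k^{-T}W^T$ and $J_k^{-1}=W^{-1}X_k^T$. Therefore

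$$J_k^{-1}AJ_k^{-T}=W^{-T}-W^{-1}X_k^TR_kW^{-T}.$$

By (15), $\|X_k^TR_k\|\le6\delta$. The distance of the right side from $I$ is at most $11\delta/0.89+6\delta/0.89^2\le20\delta$. ∎

For $k\ge N_k$, let $\omega_k$ be the maximum of $\|G(x)-G_k\|$ on the polygonal path through $x_{k-N_k},\dots,x_{k+1}$. We call such a $k$ **$\delta$-quiet** if

$$3\omega_k+2(\mu_{k-N_k}-\mu_k)\le\delta\mu_k/m_k. \tag{16}$$

**Lemma 3.4.** If $k$ is $\delta$-quiet, then

$$\lambda_{\min}(G_k)>-2\mu_k,\qquad\|B_k-G_k\|\le25\Lambda\delta+2\mu_k,\qquad\|g_k\|^2\le C_0\Delta_k,$$

where $C_0=14\Lambda/(\sigma_1(1-\sigma_2))$.

**Proof:** By (8) and (16), Lemma 3.3 applies to $A=G_k+2\mu_kI$. Hence

$$(1-20\delta)B_k\preceq A\preceq(1+20\delta)B_k .$$

So $A$ is positive definite, $\|B_k\|\le\frac54\Lambda$, and $\|B_k-A\|\le25\Lambda\delta$. This proves the first two claims.

By (6), (10) and $\omega_k\le\mu_k$,

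$$\tfrac12(1-\sigma_2)\alpha_kh_k\le(y_k+\mu_ks_k)^Ts_k\le s_k^TAs_k\le\tfrac65\cdot\tfrac94\,\alpha_k^2h_k .$$

Thus $\alpha_k\ge(1-\sigma_2)/5.4$. The last claim follows from (12) and $\|g_k\|^2\le\|B_k\|h_k$. ∎

Put $E_k=f_{k-N_k}-f_{k+1}$. By (12) and the Cauchy–Schwarz inequality, the path defining $\omega_k$ stays within distance $(2N_kE_k/\mu_k)^{1/2}$ of $x_k$. Under Assumption B it follows that

$$\omega_k\le L_2(2N_kE_k/\mu_k)^{\nu/2}. \tag{17}$$

For the rest of this section we require, for some $\gamma>0$ and $a>0$, that

$$\mu_k=\gamma\eta_k,\qquad\eta_k\to0,\qquad k^a\eta_k\ \text{is nondecreasing for large }k. \tag{18}$$

One choice is $\eta_k=\eta_0(k+1)^{-a}$. The choice $\eta_k=\eta_0/\ln(k+e)$ satisfies (18) for every $a>0$, so it meets all restrictions on $a$ below without any knowledge of $f$. We write $c$ for positive constants independent of $k$.

We can now prove the global convergence theorem.

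**Theorem 3.1.** Let Assumption A and (18) hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1.

(i) If $a<1/4$, then (4) holds.

(ii) If Assumption B holds and $a<\nu/(5\nu+8)$, there is a set $\mathcal K\subseteq\mathbb N$ of density one along which

$$\|g_k\|\to0,\qquad\lambda_{\min}(G_k)>-2\mu_k,\qquad\|B_k-G_k\|=O(\eta_k). \tag{19}$$

In particular, $\{x_k\}$ has a cluster point $x^*$ with $g(x^*)=0$ and $G(x^*)\succeq0$.

**Proof:** (i) We use the determinant argument of [4]. By (6), (8) and (10),

$$s_k^Ty_k^*\ge\mu_k\|s_k\|^2\ge\frac{\mu_k}{\Lambda}(y_k+\mu_ks_k)^Ts_k\ge c\mu_k\alpha_kh_k .$$

By (12) and (13), $\alpha_k\le2\Gamma_k^2\Delta_k/(\sigma_1\|g_k\|^2)$, and $\Gamma_k^2=O(\eta_k^{-3})$. Hence

$$\frac{\det B_{k+1}}{\det B_k}=\frac{s_k^Ty_k^*}{s_k^TB_ks_k}\ge\frac{c\mu_k}{\alpha_k}\ge\frac{c\,\eta_k^4\|g_k\|^2}{\Delta_k}.$$

Suppose that (4) fails, so that $\inf\|g_k\|>0$. The arithmetic–geometric mean inequality gives $\prod_{k<K}\Delta_k\le((f_0-f^*)/K)^K$. Therefore $\det B_K\ge(cK\eta_K^4)^K\det B_0$, where $K\eta_K^4\to\infty$. This contradicts the polynomial bound $\det B_K\le\Gamma_K^{2n}$.

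(ii) For large $k$ take $\delta=\eta_k$ in (14), and let $\mathcal K$ be the set of $\eta_k$-quiet indices $k$. Then $N_k$ is nondecreasing. From $\eta_k\ge ck^{-a}$ we get

$$m_k=O(k^{2a}),\qquad N_k=O(k^{2a}\ln k),\qquad\eta_k\mu_k/m_k\ge ck^{-4a}.$$

By (18) and $5a<1$,

$$\mu_{k-N_k}-\mu_k\le\mu_k\Big[\Big(\frac k{k-N_k}\Big)^a-1\Big]=O\Big(\frac{\mu_kN_k}k\Big)=o\Big(\frac{\eta_k\mu_k}{m_k}\Big). \tag{20}$$

The restriction on $a$ allows us to choose $b$ with $a(3+8/\nu)<b<1-2a$. If $E_k\le k^{-b}$, then (17) gives $\omega_k=O\big((k^{3a-b}\ln k)^{\nu/2}\big)=o(k^{-4a})$. Thus, for large $k$,

$$E_k\le k^{-b}\quad\Longrightarrow\quad k\in\mathcal K. \tag{21}$$

Each $\Delta_i$ occurs in at most $N_{2K}+1$ of the sums $E_k$ with $K\le k<2K$. So the number of indices in $[K,2K)\setminus\mathcal K$ is at most

$$(2K)^b(N_{2K}+1)(f_0-f^*)=o(K).$$

Hence $\mathcal K$ has density one. Lemma 3.4 and $\Delta_k\to0$ give (19). Since $D$ is compact, $\{x_k\}_{k\in\mathcal K}$ has a cluster point, and it has the stated properties. ∎

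To pass from $\mathcal K$ to the whole sequence, we add one more assumption.

**Assumption C.** There is $\theta\in[1/2,1)$ such that every stationary point $\bar x\in D$ has a neighborhood on which $|f(x)-f(\bar x)|^\theta\le C\|g(x)\|$ for some $C>0$.

By the Łojasiewicz gradient inequality and compactness, Assumption C holds for every real analytic $f$; see [2] for its use in descent methods. It holds with $\theta=1/2$ if $G$ is nonsingular at all stationary points in $D$. The case $\theta=1/2$ also allows nonisolated minimizers, as for $f(x)=(\|x\|^2-1)^2$.

**Theorem 3.2.** Let the hypotheses of Theorem 3.1(ii) and Assumption C hold. Then (19) holds along the whole sequence for large $k$, so every cluster point is second-order stationary. If moreover $(1+a)(2\theta-1)<1$, then $x_k$ converges to such a point $x^*$ and $B_k\to G(x^*)$.

**Proof:** Let $e_k=f_k-f^*>0$. We first note that $e_k^\theta=O(\|g_k\|)$. Otherwise $\|g_k\|/e_k^\theta\to0$ along a convergent subsequence. Its limit would be a stationary point with value $f^*$, contrary to Assumption C.

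For large $K$, at least half of the indices in $[K,2K)$ belong to $\mathcal K$. By Lemma 3.4,

$$cKe_{2K}^{2\theta}\le\sum_{k\in\mathcal K\cap[K,2K)}\|g_k\|^2\le C_0e_K .$$

Since $e_k$ is decreasing, $e_k=O(k^{-\beta})$ therefore implies $e_k=O(k^{-(\beta+1)/(2\theta)})$. Iterating from $\beta=0$ gives

$$e_k=O(k^{-\beta})\quad\text{for every }\beta<\frac1{2\theta-1}, \tag{22}$$

where the bound on $\beta$ is $+\infty$ for $\theta=1/2$. In particular, $E_k\le e_{k-N_k}=O(1/k)$. By (21), all large $k$ belong to $\mathcal K$.

If $(1+a)(2\theta-1)<1$, we may take $\beta>1+a$ in (22). By (12),

$$\sum_{K\le k<2K}\|s_k\|\le\Big(\frac{2Ke_K}{\mu_{2K}}\Big)^{1/2}=O\big(K^{(1+a-\beta)/2}\big). \tag{23}$$

Summing over dyadic blocks shows that $x_k$ converges. The remaining claims follow from (19). ∎

Thus, with the logarithmic choice of $\eta_k$, every infinite run on a real analytic function with a bounded level set converges to a second-order stationary point. We turn to the rate.

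**Theorem 3.3.** Let the hypotheses of Theorem 3.1(ii) hold, and let Assumption C hold with $\theta=1/2$. Then $x_k$ converges to a local minimizer $x^*$ of $f$. If $\sigma_1<1/2$ and $\alpha_k=1$ is taken whenever it satisfies (6), then $\alpha_k=1$ for large $k$ and

$$\|x_{k+1}-x^*\|=O(\eta_k\|x_k-x^*\|).$$

**Proof:** By Theorem 3.2, $x_k\to x^*$ with $g(x^*)=0$ and $G^*:=G(x^*)\succeq0$. The point $x^*$ is interior to $D$ because $f^*<f_0$. By (22) and (23), $\|x_k-x^*\|$ decreases faster than every power of $1/k$, and hence so does $\|g_k\|$. Let $C$ be the constant of Assumption C at $x^*$.

*The limit is a local minimizer.* Suppose that $f(x)<f^*$ at points $x$ with $r=\|x-x^*\|$ arbitrarily small. Let $\bar z$ minimize

$$\psi(z)=\frac{\|z-x\|}{4C}-\sqrt{\max\{f^*-f(z),0\}}$$

over the ball $\|z-x\|\le r$. Then $\psi(\bar z)\le\psi(x)<0$, so $f(\bar z)<f^*$. At $\bar z$ the square root has a gradient of norm at least $1/(2C)$, while the first term has Lipschitz constant $1/(4C)$. Hence $\bar z$ lies on the boundary of the ball, and $f^*-f(\bar z)>r^2/(16C^2)$. But $\|\bar z-x^*\|\le2r$ and $G^*\succeq0$ give $f^*-f(\bar z)\le o(r^2)$, a contradiction.

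*The gradient is almost orthogonal to $\ker G^*$.* Let $Q$ be the orthogonal projection onto $\ker G^*$, and put $x'=x_k-\mu_k^{-2}Qg_k$. For large $k$, Assumption B gives $\|G-G^*\|\le\mu_k^2$ on $[x_k,x']$. Since $G^*Q=0$,

$$\|g(x')\|\le2\|g_k\|,\qquad f_k-f(x')\ge\tfrac12\mu_k^{-2}\|Qg_k\|^2 .$$

Assumption C, used at $x_k$ and at $x'$, gives $f_k-f(x')\le5C^2\|g_k\|^2$. So $\|Qg_k\|=O(\mu_k\|g_k\|)$. With $A_k=G^*+2\mu_kI$, this yields

$$\|A_k^{-1}g_k\|=O(\|g_k\|). \tag{24}$$

*The direction almost solves the Newton equation.* By (8), (20) and the fast convergence of $x_k$, Lemma 3.3 applies to $A_k$ with $\delta=\eta_k$ for large $k$. Thus $A_k=J_k(I+Z_k)J_k^T$ with $\|Z_k\|\le20\eta_k$. In particular $J_k$ is bounded, and (24) gives $c\|g_k\|^2\le h_k=O(\|g_k\|^2)$. By (9),

$$A_kd_k+g_k=J_k\big(Z_kw_k+\eta_k\|v_k\|p_k\big)=O(\eta_k\|g_k\|).$$

Using (24) and $\|A_k^{-1}\|\le1/(2\gamma\eta_k)$, we obtain

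$$\|d_k\|=O(\|g_k\|),\qquad g_k+G^*d_k=O(\eta_k\|g_k\|).$$

*The unit step is accepted.* For large $k$ we have $\|G-G^*\|\le\eta_k$ on $[x_k,x_k+d_k]$. Therefore

$$g(x_k+d_k)=O(\eta_k\|g_k\|),\qquad f(x_k+d_k)-f_k=\tfrac12g_k^Td_k+O(\eta_k\|g_k\|^2).$$

Also $\mu_k\|d_k\|^2=O(\eta_k\|g_k\|^2)$ and $-g_k^Td_k\ge c\|g_k\|^2$. Since $\sigma_1<1/2$, the unit step satisfies (6) for large $k$. Consequently $\|g_{k+1}\|=O(\eta_k\|g_k\|)$ and $\|s_k\|=O(\|g_k\|)$. Finally,

$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|s_j\|=O(\|g_{k+1}\|)=O(\eta_k\|g_k\|)=O(\eta_k\|x_k-x^*\|).\qquad∎$$

## 4 Complexity results

For a prescribed accuracy the parameters can be kept fixed.

**Theorem 4.1.** Let Assumptions A and B hold with $\nu=1$, and let $\varepsilon_1,\varepsilon_2\in(0,1]$. Run Algorithm 1 with $\eta_k=1/2$ and $\mu_k=\mu=\varepsilon_2/2$. Let $m$ and $N$ be the constant values of $m_k$ and $N_k$ for $\delta=1/100$, and put

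$$\tau=\min\Big\{\frac{\varepsilon_1^2}{C_0},\ \frac{\mu^3}{2\cdot10^5L_2^2m^2N}\Big\}.$$

Within $(N+1)\lceil(f_0-\inf f)/\tau\rceil$ iterations, the algorithm either stops at an exactly stationary point or produces an iterate with

$$\|g_k\|\le\varepsilon_1,\qquad\lambda_{\min}(G_k)>-\varepsilon_2 .$$

Up to logarithmic factors, this bound is $O(n\varepsilon_1^{-2}+n^4\varepsilon_2^{-3})$. The implied constant depends only on $L$, $L_2$, $\|B_0\|$, $\sigma_1$, $\sigma_2$ and $f_0-\inf f$.

**Proof:** Lemmas 3.1–3.4 and (17) involve only iterations $0,\dots,k$, so they apply to finite runs. Suppose that the algorithm completes the stated number of iterations, and divide them into consecutive groups of $N+1$. In some group the decrease of $f$ is at most $\tau$, so the last index $k$ of that group has $E_k\le\tau$. By (17),

$$3\omega_k\le3L_2(2N\tau/\mu)^{1/2}\le\frac{\mu}{100\,m}.$$

Hence $k$ is $\delta$-quiet. Lemma 3.4 gives $\|g_k\|^2\le C_0\tau\le\varepsilon_1^2$ and $\lambda_{\min}(G_k)>-\varepsilon_2$. The last assertion follows from $m=O(n\ln(4n))$ and $N=O(m\ln(4n/\varepsilon_2))$. ∎

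This bound counts line searches, and we do not claim that it is optimal. Cubic regularization, which uses Hessians, has a better dependence on $\varepsilon_1$ [17].

## 5 Conclusion

We have given a deterministic modified secant method whose global guarantee is of second order. It keeps the BFGS formula and the Zhang–Xu function value term, and it evaluates $f$ and $g$ only in the line search. For a bounded level set, a Hölder continuous Hessian and slowly decreasing parameters, every infinite run has a second-order stationary cluster point. With a Łojasiewicz exponent $1/2$ and the usual unit step rule, the run converges Q-superlinearly to a local minimizer.

The proved superlinear factor is $O(\eta_k)$, so it improves only as fast as (18) permits. The results are theoretical, and we have not tested the method numerically.
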